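Claude

*Autonomous unpublished manuscript*

*Functional Analysis*

# Autoconjugate representations of monotone operators by truncation and averaging

**Abstract.** We give an elementary proof of the theorem of Penot and Svaiter that every maximal monotone operator is represented by an autoconjugate convex function. We truncate the squared norm between two classical representative functions, then repeatedly average the result with its conjugate. The proof is valid in any real normed space and uses neither Zorn's lemma nor any separation or duality theorem.

**Résumé.** *Représentations autoconjuguées des opérateurs monotones par troncature et moyennes.* Nous démontrons de façon élémentaire le théorème de Penot et Svaiter : tout opérateur maximal monotone est représenté par une fonction convexe autoconjuguée. La preuve vaut dans tout espace normé réel, sans lemme de Zorn ni théorème de séparation ou de dualité.

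## Version française abrégée

Soient $X$ un espace normé réel et $M\subset X\times X^*$ un opérateur maximal monotone, de fonction de Fitzpatrick $f_M$. Notons $g^\sharp(x,x^*):=g^*(x^*,x)$. Posons $p_0(x,x^*):=\langle x^*,x\rangle$ sur $M$ et $p_0(x,x^*):=\max\{f_M(x,x^*),\frac12\|x\|^2+\frac12\|x^*\|^2\}$ hors de $M$. La suite définie par $p_{n+1}:=\frac12(p_n+p_n^\sharp)$ décroît vers une fonction $q$ qui vérifie $q^\sharp=q$ et représente $M$. L'itération est celle de Dress pour les fonctions à valeurs finies ; le choix de $p_0$ permet de traiter la valeur $+\infty$. Lorsque les espaces sont réflexifs, un argument classique de dualité redonne ensuite les règles de composition et de somme sous les conditions de qualification usuelles.

## 1. Introduction

The subdifferential of a closed proper convex function $\varphi$ is represented by $\varphi(x)+\varphi^*(x^*)$, a function which equals its own conjugate once the variables are exchanged. Every maximal monotone operator has a representation with this property. This is the main theorem of Penot's note [13, Theorem 3.3], where it follows from a sandwich result [13, Proposition 3.4] inspired by Krauss [9]; see also Penot [12] and Svaiter [16].

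The known proofs are of two kinds. (a) One obtains an extremal function by Zorn's lemma and shows that it could be improved if it were not autoconjugate. This is the method of [16], put in abstract form by Marques Alves and Svaiter [11]. (b) One writes down an infimal average and computes its conjugate by convex duality. This is done in reflexive spaces by Penot and Zălinescu [14], under a qualification condition, and by Bauschke and Wang [3]; see also Ghoussoub [8].

Here we prove the theorem and the sandwich result using only the definition of the conjugate and the convergence of monotone sequences of numbers. The extremal element of (a) and the duality theorem of (b) both disappear, and the function is explicit in every normed space.

The iteration we use is not new. Dress [6, (1.9)] introduced it for real-valued functions on a metric space (see Lang [10, Proposition 3.1]), and it is akin to Asplund's averaging of norms [1]. By itself it does not prove the theorem, because an average never lowers the value $+\infty$ (Example 1). We add a preliminary truncation which removes this obstruction. To our knowledge, the resulting proof is new.

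Sections 2 and 3 contain the whole proof. Section 4 recovers the maximality criterion and the calculus rules of [13] in reflexive spaces by a standard method.

## 2. Representations and conjugacy

Let $X$ be a real normed space and $Z:=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, put

$$b(z,w):=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad c(z):=\langle x^*,x\rangle,\qquad j(z):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2 .$$

The form $b$ is symmetric, $b(z,z)=2c(z)$, $|c|\le j$, and

$$b(z,w)\le j(z)+j(w),\qquad c(z-w)=c(z)+c(w)-b(z,w). \tag{1}$$

For $g:Z\to\overline{\mathbb R}$, put

$$g^\sharp(z):=\sup_{w\in Z}\,\{b(z,w)-g(w)\}.$$

Thus $g^\sharp(x,x^*)=g^*(x^*,x)$. We call $g$ *autoconjugate* if $g^\sharp=g$; this is the relation $g^*=g^{\mathsf T}$ of [13]. The map $g\mapsto g^\sharp$ reverses order, and $(\inf_n g_n)^\sharp=\sup_n g_n^\sharp$.

Suppose $g$ is *proper*, that is, finite somewhere and nowhere $-\infty$. Then $g^\sharp$ is a supremum of a nonempty family of continuous affine functions, so it is closed, convex and nowhere $-\infty$. By its definition,

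$$g(z)+g^\sharp(w)\ge b(z,w)\qquad\forall z,w\in Z, \tag{2}$$

and the inequality $g\ge g^\sharp$ is equivalent to

$$g(z)+g(w)\ge b(z,w)\qquad\forall z,w\in Z. \tag{3}$$

An operator is identified with its graph $M\subset Z$. It is monotone if $c(z-w)\ge0$ for all $z,w\in M$. Let $c_M$ equal $c$ on $M$ and $+\infty$ elsewhere, and put

$$f_M:=c_M^\sharp,\qquad p_M:=f_M^\sharp .$$

These are the functions of Fitzpatrick [7] and Penot [13]; our $f_M$ is written $f_M^{\mathsf T}$ in [13]. The following facts are well known.

**Lemma 2.1.** (a) *If $M$ is nonempty and monotone, then $c_M$ satisfies* (3).

(b) *If a proper function $g$ satisfies* (3), *then $g\ge c$ and the set $\{g=c\}$ is monotone.*

**Proof.** Taking $w=z$ in (3) gives $g\ge c$. The other two claims are the identity in (1). ∎

## 3. An autoconjugate representation

**Theorem 3.1.** *Let $X$ be a real normed space and let $M\subset Z$ be nonempty and monotone. There is an autoconjugate closed proper convex function $q_M$ such that*

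$$f_M\le q_M\le p_M,\qquad q_M\ge c,\qquad M\subset\{q_M=c\}.$$

*If $M$ is maximal monotone, then $M=\{q_M=c\}$.*

We derive the theorem from the next statement, which contains [13, Proposition 3.4]. The function $p$ need not be convex or closed.

**Proposition 3.2.** *Let $p$ be a proper function on $Z$ such that $p\ge f:=p^\sharp$. Define*

$$p_0:=\min\{p,\max\{f,j\}\},\qquad p_{n+1}:=\tfrac12\,(p_n+p_n^\sharp). \tag{4}$$

*Then $(p_n)$ decreases pointwise to an autoconjugate closed proper convex function $q$, and $f\le q\le p$.*

**Proof.** *Each $p_n$ is proper and satisfies* (3). We have $f\le p_0\le p$, so $p_0$ is proper. If $p_0(z)=p(z)$, then $p_0(z)+p_0(w)\ge p(z)+f(w)\ge b(z,w)$ by (2). The case $p_0(w)=p(w)$ is symmetric. In the remaining case $p_0\ge j$ at both points, and (1) applies.

If the claim holds for $p_n$, then $-\infty<p_n^\sharp\le p_{n+1}\le p_n$. So $p_{n+1}$ is proper, and by (2)

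$$p_{n+1}(z)+p_{n+1}(w)=\tfrac12\big[p_n(z)+p_n^\sharp(w)\big]+\tfrac12\big[p_n(w)+p_n^\sharp(z)\big]\ge b(z,w).$$

*The limit is autoconjugate.* We now have $f\le p_n^\sharp\le p_{n+1}\le p_n\le p$. Hence $p_n$ decreases to a proper function $q$ with $f\le q\le p$, and $p_n^\sharp$ increases to $q^\sharp$. Passing to the limit in (4) gives

$$q=\tfrac12\,(q+q^\sharp).$$

So $q^\sharp(z)=q(z)$ whenever $q(z)$ is finite. If $q(z)=+\infty$, then $p_0(z)=+\infty$. Since $j(z)$ is finite, this forces $f(z)=+\infty$, and $q^\sharp(z)\ge f(z)=+\infty$ as well. Thus $q=q^\sharp$; in particular $q$ is closed and convex. ∎

**Proof of Theorem 3.1.** By Lemma 2.1(a), the proposition applies to $p=c_M$. It gives $q_M=q_M^\sharp$ with $f_M\le q_M\le c_M$. Conjugating the first inequality yields $q_M\le p_M$. By Lemma 2.1(b), $q_M\ge c$ and $\{q_M=c\}$ is monotone. This set contains $M$ because $q_M\le c_M$, so it equals $M$ when $M$ is maximal. ∎

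The convergence in Proposition 3.2 is geometric. On $\operatorname{dom} f$ all the functions involved are finite, $p_n^\sharp\le q\le p_n$, and $p_{n+1}-p_{n+1}^\sharp\le p_{n+1}-p_n^\sharp=\frac12(p_n-p_n^\sharp)$. Therefore

$$0\le p_n-q\le 2^{-n}(p_0-f)\quad\text{on }\operatorname{dom} f.$$

Outside $\operatorname{dom} f$ we have $p_n=q=+\infty$.

The first example below shows why the truncation is needed. The second shows that $q_M$ may depend on the norm. In both we use the classical equality $j^\sharp=j$.

**Example 1.** Let $M$ be the identity of a nonzero Hilbert space. Then $f_M(x,y)=\frac14\|x+y\|^2$ is finite everywhere and agrees with $c$ on $M$. Hence $\frac12(c_M+f_M)=c_M$: started at $c_M$, the iteration never moves, although $c_M\ne c_M^\sharp$. With the truncation, $p_0=j$, so $q_M=j$.

**Example 2.** Let $M=\{(0,0)\}$ in any normed space. Then $f_M=0$ and $q_M=p_0=j$. The set $\{q_M=c\}$ is the graph of the duality mapping.

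## 4. Maximality and calculus rules in reflexive spaces

The results of this section are known [5,13], and the method is the duality argument of Penot [13] and Simons and Zălinescu [15]. We include them to show how $q_M$ is used, and claim no essential simplification here. Now $X$ and $Y$ are reflexive Banach spaces, so that $g^{\sharp\sharp}=g^{**}$. According to the recent preprints [4,17], the sum rule fails without reflexivity.

We use the following case of the Attouch–Brezis theorem [2]. *Let $\Phi$ be a closed proper convex function on a Banach space $W$, nonnegative on a closed subspace $E$, with $\mathbb R_+(\operatorname{dom}\Phi-E)=W$. Then some $\ell\in W^*$ vanishes on $E$ and satisfies $\Phi^*(\ell)\le0$.* Recall also that a convex set $D\subset W$ is absorbing if and only if $\mathbb R_+D=W$.

**Proposition 4.1.** *Let $A:X\to Y$ be linear and continuous. Let $g$ be a closed proper convex function on $Y\times Y^*$ with $g\ge c$ and $g^\sharp\ge c$, and let $N:=\{g^\sharp=c\}$. Let $D$ be the projection of $\operatorname{dom}g$ on $Y$. If $\mathbb R_+(D-R(A))=Y$, then $M:=A^{\mathrm T}NA$ is maximal monotone.*

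**Proof.** For $u,v\in N$, the convexity of $g^\sharp$ gives $\frac14c(u-v)=\frac12c(u)+\frac12c(v)-c(\frac{u+v}2)\ge0$. So $N$ and $M$ are monotone. Let $z_0\in Z$ satisfy $c(z-z_0)\ge0$ for all $z\in M$. Put

$$J(z):=j(z-z_0)+c(z-z_0)-c(z)=j(z-z_0)-b(z,z_0)+c(z_0).$$

This function is convex and continuous, $J\ge-c$, and $J^\sharp(-z)=J(z)$ because $j^\sharp=j$. In $W:=(Y\times Y^*)\times Z$ consider the closed subspace

$$E:=\{((Ax,y^*),(x,A^{\mathrm T}y^*)):x\in X,\ y^*\in Y^*\}.$$

On $E$ we have $c(u)=c(z)$, so $\Phi(u,z):=g(u)+J(z)$ is nonnegative there. Moreover $\operatorname{dom}\Phi-E=(D-R(A))\times Y^*\times Z$ is absorbing.

Let $\ell$ be given by the Attouch–Brezis theorem. By reflexivity, $\ell(u',z')=b(u,u')-b(z,z')$ for some $u=(y,y^*)$ and $z=(x,x^*)$. Since $\ell$ vanishes on $E$, we get $y=Ax$ and $x^*=A^{\mathrm T}y^*$. Hence $c(u)=c(z)$ and

$$0\ge\Phi^*(\ell)=g^\sharp(u)+J(z)=\big[g^\sharp(u)-c(u)\big]+\big[j(z-z_0)+c(z-z_0)\big].$$

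Both brackets are nonnegative, so both vanish. The first gives $u\in N$, hence $z\in M$ and $c(z-z_0)\ge0$. The second then gives $z_0=z\in M$. ∎

**Corollary 4.2** ([13, Corollaries 4.2 and 4.3]). (a) *If $A:X\to Y$ is linear and continuous, $N$ is maximal monotone on $Y$, and $\mathbb R_+(\operatorname{co}\operatorname{dom}N-R(A))=Y$, then $A^{\mathrm T}NA$ is maximal monotone.*

(b) *If $S,T$ are maximal monotone on $X$ and $\mathbb R_+(\operatorname{co}\operatorname{dom}S-\operatorname{co}\operatorname{dom}T)=X$, then $S+T$ is maximal monotone.*

**Proof.** For (a), take $g=q_N$; the convex set $D$ contains $\operatorname{dom}N$. For (b), take $Y=X\times X$, $Ax=(x,x)$ and $g(x,y,x^*,y^*)=q_S(x,x^*)+q_T(y,y^*)$. This function is autoconjugate and $\{g=c\}=S\times T$. The set $D-R(A)$ contains every pair $(x,y)$ with $x-y\in\operatorname{co}\operatorname{dom}S-\operatorname{co}\operatorname{dom}T$, so it is absorbing. ∎

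**Corollary 4.3** ([5], [13, Theorem 2.4]). *Let $g\ge c$ be a proper convex function on $Z$. Put $h(x,\cdot):=-g(x,\cdot)^*$ and $k(\cdot,y):=h(\cdot,y)^{**}$. The following are equivalent:*

(a) $g^\sharp\ge c$;

(b) $k(x,x)\le0$ *for all* $x\in X$;

(c) $M:=\{g^{**}=c\}$ *is maximal monotone.*

**Proof.** Since $h(\cdot,y)^*(y^*)=g^\sharp(y,y^*)$, we have $k(y,y)=\sup_{y^*}(c-g^\sharp)(y,y^*)$. So (a) and (b) are equivalent.

As $c$ is continuous, the lower semicontinuous hull of $g$ majorizes $c$. This hull is therefore proper and equal to $g^{**}$, and $g^\sharp$ is proper too. If (a) holds, Proposition 4.1, applied to $g^\sharp$ and the identity map, gives (c).

If (c) holds, then $g^{**}\le c_M$, so $g^\sharp\ge f_M$. Finally $f_M(z)-c(z)=-\inf_{w\in M}c(z-w)\ge0$ by maximality, which gives (a). ∎

## References

[1] E. Asplund, Averaged norms, Israel J. Math. 5 (1967) 227–233.

[2] H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in: J.A. Barroso (Ed.), Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

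[3] H.H. Bauschke, X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, Trans. Amer. Math. Soc. 361 (2009) 5947–5965.

[4] R.I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, preprint, 2026, arXiv:2609.13906.

[5] R.S. Burachik, B.F. Svaiter, Maximal monotonicity, conjugation and the duality product, Proc. Amer. Math. Soc. 131 (2003) 2379–2383.

[6] A.W.M. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups: a note on combinatorial properties of metric spaces, Adv. Math. 53 (1984) 321–402.

[7] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[8] N. Ghoussoub, A variational theory for monotone vector fields, arXiv:0804.0230.

[9] E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9 (1985) 1381–1399.

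[10] U. Lang, Injective hulls of certain discrete metric spaces and groups, J. Topol. Anal. 5 (2013) 297–331.

[11] M. Marques Alves, B.F. Svaiter, Fixed points of generalized conjugations, arXiv:0802.2276.

[12] J.-P. Penot, Autoconjugate functions and representations of monotone operators, Bull. Austral. Math. Soc. 67 (2003) 277–284.

[13] J.-P. Penot, A representation of maximal monotone operators by closed convex functions and its impact on calculus rules, C. R. Acad. Sci. Paris, Ser. I 338 (2004) 853–858.

[14] J.-P. Penot, C. Zălinescu, Some problems about the representation of monotone operators by convex functions, ANZIAM J. 47 (2005) 1–20.

[15] S. Simons, C. Zălinescu, Fenchel duality, Fitzpatrick functions and maximal monotonicity, J. Nonlinear Convex Anal. 6 (2005) 1–22.

[16] B.F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, Proc. Amer. Math. Soc. 131 (2003) 3851–3859.

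[17] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, preprint, 2026, arXiv:2609.10487.
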